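\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\varepsilon}

\title{An asymptotically exact data-dependent DKW inequality\\ for regenerative Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct an explicit confidence band for the stationary CDF of a functional of a regenerative Markov chain. The band is valid at every sample size. Under mild tail conditions it is also asymptotically exact: its radius is asymptotic to the true $1-\delta$ quantile of the uniform error for the chain being simulated. The leading term is a bootstrap quantile computed from the sample path. An \emph{a priori} tail bound on the regeneration time enters through a single additive term, and we prove that the constant in this term is optimal.

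This improves a recent inequality of Jerison. It removes a factor of $\log n$ from the leading term, replaces $\delta^{-1/2}$ there by $\sqrt{\log(1/\delta)}$, and allows any summable tail bound in place of an exponential one. We also give versions for VC classes and for all times simultaneously.
\end{abstract}

\section{Introduction} \label{sec:intro}

We study how narrow a rigorous confidence band for Markov chain Monte Carlo output can be. Let $(X_t)_{t\ge0}$ be a Markov chain on $\X$ with stationary distribution $\pi$, and let $\theta:\X\to\R$ be measurable. Write
\[
F(x)=\pi(\theta\le x),\qquad \hat F(x)=\frac1n\sum_{t=0}^{n-1}\1\{\theta(X_t)\le x\}.
\]
We seek a high-probability bound on $\sup_x|\hat F(x)-F(x)|$, in the spirit of the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality for iid samples \cite{DKW56,M90}.

Call the chain \emph{regenerative} if it comes with observable times $0=T_0<T_1<\cdots$ that cut the path into iid tours $(X_t)_{T_{k-1}\le t<T_k}$. Put $T=T_1$. Let $W_k=T_k-T_{k-1}$ be the length of tour $k$, and let $N_k(C)$ be the number of its states that lie in $C\subseteq\X$. As in \cite{J26}, $\pi$ is given by the cycle formula $\pi(C)=\E N_1(C)/\E T$; this is automatic when the stationary distribution is unique. We observe $K$ tours, so that $n=T_K$, and we set
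\[
M=\max_{k\le K}W_k,\qquad A_2=\sum_{k=1}^KW_k^2,\qquad A_4=\sum_{k=1}^KW_k^4 .
\]

Jerison \cite[Theorem 1.1]{J26} proved a DKW inequality in this setting under the assumption $\Prob(T>t)\le Be^{-\gamma t}$. At confidence level $1-\delta$, the radius of his band is
\begin{equation}\label{eq:jerison}
\frac{M\sqrt K}{n\sqrt{\delta/3}}+\frac{2}{n\sqrt{\delta/3}}\left(\frac{\log(BK)}{\gamma}\sqrt{\log\frac3\delta}+\frac1{1-e^{-\gamma/2}}\right)
\end{equation}
plus a further nonnegative function of the tour lengths. The point of that result is that $B$ and $\gamma$, whose provable values are often very pessimistic, stay out of the leading term. It leaves three gaps, the first two of which are raised as questions in \cite{J26}.
\begin{itemize}
\item The leading term typically has order $\log(n)/\sqrt n$, while the error has order $1/\sqrt n$.
\item The dependence on $1/\delta$ is polynomial.
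\item The radius ignores the observed values of $\theta$, so it cannot adapt to the actual covariance of $\hat F$.
\end{itemize}

Our main theorem closes all three. Its leading term is defined by resampling tours. Abbreviate $N_k(x)=N_k(\{\theta\le x\})$, and let
\[
R_k(x)=N_k(x)-W_k\hat F(x),\qquad Y=\sup_{x\in\R}\Big|\sum_{i=1}^KR_{I_i}(x)\Big|,
\]
where $I_1,\dots,I_K$ are uniform on $\{1,\dots,K\}$, independent of each other and of the chain. With $\Prob^*$ denoting probability given the sample path, define
\[
Q(\alpha)=\min\{y\ge0:\Prob^*(Y>y)\le\alpha\}.
\]

\begin{theorem}\label{thm:main}
Let $(X_t)$ be a regenerative Markov chain, and suppose that
\begin{equation}\label{eq:tail}
\Prob(T>j)\le h(j)\qquad\text{for all integers }j\ge0,
\end{equation}
where $h$ is nonincreasing and summable. Fix $K\ge1$ and $\alpha,\eta,\e\in(0,1)$, and put
\[
\delta=\alpha+\eta+\e,\qquad L=3\log\frac{2K}{\e},\qquad H=\sum_{j=0}^\infty\min\Big\{\log\frac1\eta,\;Kh(j)\Big\}.
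\]
Then, with probability at least $1-\delta$,
\begin{align}
\sup_{x\in\R}|\hat F(x)-F(x)|\le{}&\frac{Q(\alpha)}n\label{eq:term1}\\
&+\frac7n\max\big\{2ML,\;A_4^{1/4}L^{3/4}\big\}\label{eq:term2}\\
&+\Big(1+5\sqrt{ML/n}\Big)\frac Hn.\label{eq:term3}
\end{align}
\end{theorem}

The terms \eqref{eq:term1} and \eqref{eq:term2} do not involve $h$. The theorem needs no aperiodicity, no continuity of $F$, and no lower bound on any variance.

\subsection{Size of the three terms}\label{sec:size}

The leading term admits a closed-form bound. Let $\hat\sigma^2=\sup_x\frac1n\sum_kR_k(x)^2$, the largest estimated asymptotic variance. Since $|R_k(x)|\le W_k$, we have $n\hat\sigma^2\le A_2$.

\begin{lemma}\label{lem:closed}
With $\ell=\log(1/\alpha)$,
\[
Q(\alpha)\le4\sqrt{A_2}+\sqrt{2\big(n\hat\sigma^2+8M\sqrt{A_2}\big)\ell}+\frac{M\ell}3 .
\]
\end{lemma}

Suppose that $h(j)=Be^{-\gamma j}$. Then $A_2/n\to\E T^2/\E T$, so \eqref{eq:term1} is at most of order $\sqrt{(1+\ell)/n}+M\ell/n$. For fixed $\e$, the term \eqref{eq:term2} has order $(\log(n)/n)^{3/4}$. Comparing the sum $H$ with an integral gives
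\begin{equation}\label{eq:Hexp}
H\le\lambda\left(1+\frac{1+\log_+(BK/\lambda)}{\gamma}\right),\qquad\lambda=\log\frac1\eta .
\end{equation}
Thus \eqref{eq:term3} is about $\log(1/\eta)\log(BK)/(\gamma n)$. It depends on $B,\gamma$ in the same way as \eqref{eq:jerison}, but only logarithmically on the failure probability.

Take $\alpha=\eta=\e=\delta/3$. The estimates above, with $A_j\le KM^j$ and $L=O((K/\delta)^{1/3})$, show that our radius, capped at $1$, never exceeds an absolute multiple of \eqref{eq:jerison}. When $T$ is unbounded, the ratio of the two tends to zero as $K\to\infty$.

In fact, no factor at all is lost in the limit. If $\E T^2<\infty$, let $G$ be the centered separable Gaussian process with
\[
\E[G(x)G(y)]=\frac{\E\big[(N_1(x)-TF(x))(N_1(y)-TF(y))\big]}{\E T},
\]
and let $q_\delta$ be the $1-\delta$ quantile of $\sup_x|G(x)|$.

\begin{proposition}\label{prop:exact}
Fix $\delta\in(0,1)$. Assume that $j^2h(j)\to0$, that $\E[T^2\log^3T]<\infty$, and that $G$ is not identically zero. Take $\eta=\e=\eta_K$ and $\alpha=\delta-2\eta_K$, where $\eta_K\to0$ slowly enough (depending only on $h$). Let $r_K$ be the radius in Theorem \ref{thm:main}. Then, as $K\to\infty$,
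\[
\sqrt n\,\sup_x|\hat F(x)-F(x)|\Rightarrow\sup_x|G(x)|\qquad\text{and}\qquad\sqrt n\,r_K\to q_\delta\ \text{ in probability}.
\]
In particular, the coverage probability tends to $1-\delta$.
\end{proposition}

\subsection{Computing the band}\label{sec:compute}

We need the same inputs as \cite{J26}. Regeneration times are usually obtained by splitting the chain on a small set \cite{MTY95}, and $h$ is usually obtained from a drift condition.

The quantile $Q(\alpha)$ can be simulated without weakening the guarantee. Draw $J$ conditionally independent copies of $Y$; after the values of $\theta$ have been sorted, each costs $O(n)$ operations. If $\alpha=i/(J+1)$, then Theorem \ref{thm:main} remains true with the $i$-th largest copy in place of $Q(\alpha)$. Indeed, that copy can be represented as $Q(U_{(i)})$, where $U_{(i)}$ is the $i$-th smallest of $J$ uniform variables independent of the chain. Apply the theorem conditionally on $U_{(i)}$, and use $\E U_{(i)}=i/(J+1)$ together with the fact that \eqref{eq:term2} and \eqref{eq:term3} do not depend on $\alpha$.

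\subsection{Empirical concentration and the bootstrap}\label{sec:related}

Data-dependent concentration bounds for iid means include the empirical Bernstein inequality of Maurer and Pontil \cite{MP09}; Wintenberger \cite{W17} obtained a Markov chain counterpart. Uniform bounds for regenerative chains appear in \cite{A08,BP19}, and Banerjee, Lei and Mehrotra \cite{BLM26} give a DKW inequality of order $\sqrt{\log(n)/n}$. The leading terms of these uniform bounds depend on the unknown law of a tour.

Apart from \cite{J26}, the closest work is that of Banerjee and Alquier \cite{BA26}. They prove an empirical Bernstein inequality for one bounded function of a regenerative process, along with PAC-Bayes versions. Their leading term is essentially $3\sqrt{A_2\log(J_n/\delta)}/n$, with $J_n$ of order $\log n$, and they truncate tours at a level fixed in advance. They work at a deterministic time horizon, whereas we follow \cite{J26} in fixing the number of tours. Like \eqref{eq:jerison}, their radius uses only the tour lengths, so it is not asymptotically exact.

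Resampling tours is an established method \cite{DM93,BC06}, and its asymptotic validity for empirical processes is known \cite{C16}. Our contribution is an explicit correction that makes it valid in finite samples, with optimal dependence on $h$. The aim of combining finite-sample validity with asymptotic efficiency goes back at least to Romano and Wolf \cite{RW00}; see \cite{AM22,RM26} for recent results on means. Nonasymptotic resampling bounds under boundedness or symmetry assumptions are developed in \cite{ABR10,MS26}.

Our proof borrows from the theory of high-dimensional maxima. Applying Lindeberg's method to a smoothed maximum follows Chatterjee \cite{C05}; see also \cite{CCK13}. Deng and Zhang \cite{DZ20} compare a sum directly with its bootstrap version, exploiting the approximate match of third moments. Deng \cite{D20} shows that coverage is easier to guarantee once the bootstrap quantile is slightly enlarged. Lemma \ref{lem:compare} is an explicit form of these ideas, in which each replacement error is paid for by a small translation. The other ingredient is the classical device of conditioning on an extreme order statistic. Here it turns the observed maximum $M$ into a known bound on all the other tours.

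\subsection{Sharpness}\label{sec:sharp}

Consider a band $\tilde F\pm r$ computed from the lengths and the $\theta$-values of $K$ tours. Call it \emph{honest} if it contains $F$ with probability at least $1-\delta$ for every regenerative chain satisfying \eqref{eq:tail} and every $\theta$. The next result bounds the radius of an honest band at each individual chain, however well that chain behaves.

\begin{proposition}\label{prop:lower}
Fix $\delta\in(0,1)$ and a chain with $\Prob(T>j)\le h(j)/2$ for all $j\ge0$.
\begin{enumerate}
\item[(a)] Suppose that $\E T^2<\infty$ and $G$ is not identically zero. If the bands $\tilde F_K\pm r_K$ are honest and $c<q_\delta$, then $\Prob(\sqrt n\,r_K\le c)$ does not tend to $1$.
\item[(b)] For $K\ge1$ and $\eta\in(0,1)$, put
\[
H_-=\sum_{j=0}^\infty\min\big\{K(1-\eta^{1/K}),\,Kh(j)/2\big\},\qquad\rho_-=\frac{H_-}{K\,\E T+H_-}.
\]
If $\hat F\pm r$ is honest, then $\Prob(r\ge\rho_-)\ge1-\delta/\eta$. For an honest band with any center, $\Prob(r\ge\rho_-/2)\ge1-2\delta/\eta$.
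\end{enumerate}
\end{proposition}

Part (a) says that the limit in Proposition \ref{prop:exact} cannot be lowered, even by changing the estimator. Part (b) is a contamination argument in the style of Bahadur and Savage \cite{BS56}. It makes rigorous the discussion of unseen long tours in \cite[Section 1.4]{J26}.

Part (b) also identifies the constant. For $h(j)=Be^{-\gamma j}$ and $p=1-\eta^{1/K}$, an integral comparison gives $H\ge H_-\ge Kp\,(1+\log(B/(2p)))/\gamma$. In view of \eqref{eq:Hexp}, $H_-/H\to1$ as $K\to\infty$ with $\eta$ fixed, uniformly over $B\ge2$ and $\gamma\le1$.

Consequently, \emph{Theorem \ref{thm:main} becomes false if \eqref{eq:term3} is multiplied by any constant $c<1$}. To see this, take $T\equiv1$, $\theta$ constant, $B=2$ and $\gamma=K^{-1/2}$. The modified radius is deterministic and equals $(c+o(1))\log(1/\eta)\log(K)/\sqrt K$. Choose $\eta'>\eta$ with $\log(1/\eta')>c\log(1/\eta)$, and take $\alpha+\e<\eta'-\eta$. Part (b), applied with $\eta'$, gives a contradiction for large $K$.

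\subsection{Discussion}\label{sec:discussion}

Jerison \cite[Section 1.5]{J26} proposes two extensions: to a family of functionals $\{\theta_s\}$, and to all sample sizes at once. Both follow from our method. For the first, apply the next result to the sets $\{\theta_s\le x\}$. Countability is assumed only to ensure measurability.

\begin{proposition}\label{prop:vc}
Let $\C$ be a countable class of measurable subsets of $\X$ with VC dimension at most $v$, where $v\ge1$. Theorem \ref{thm:main} remains true if the sets $\{\theta\le x\}$ are replaced by $\C$ in both the error and the definition of $Y$, the value of $L$ is changed to $3\log(2(30K)^v/\e)$, and the constant $7$ is changed to $8$.
\end{proposition}

For the second, compute the band of Theorem \ref{thm:main} after $K_j$ tours, for $j=1,2,\dots$, where
\[
K_j=\big\lfloor e^{j/\log(j+2)}\big\rfloor,\qquad\alpha=\eta=\e=\frac{\delta}{9(j+1)\log^2(j+1)}.
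\]
At each time $t\ge T_{K_1}$, report the most recently computed band.

\begin{proposition}\label{prop:time}
With probability at least $1-\delta$, the reported band contains $F$ at all times. If $h(j)=Be^{-\gamma j}$, then almost surely its radius at time $t$ is at most $(\sigma+o(1))\sqrt{2\log\log(t)/t}$, where $\sigma^2=\sup_x\E G(x)^2$.
\end{proposition}

This is the constant in the law of the iterated logarithm at a single worst threshold $x$.

We do not claim that the middle term \eqref{eq:term2} is optimal, and it is not negligible at moderate sample sizes. For example, $K=10^6$ geometric tours of mean $10$ typically give $n=10^7$, $M=135$, $A_2=1.9\cdot10^8$ and $A_4=2.1\cdot10^{11}$. Take $\alpha=0.04$ and $\eta=\e=0.005$. Then \eqref{eq:term1} is below $0.01$ by Lemma \ref{lem:closed}, and \eqref{eq:term2} is about $0.011$. By comparison, the first term of \eqref{eq:jerison} alone exceeds $0.1$.

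\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The argument rests on four lemmas, which are proved in Section \ref{sec:lemmas}. We may assume $\delta<1$. If $n\le14ML$, then \eqref{eq:term2} is at least $1$ and the bound holds. Since $n\le KM$, we may therefore assume $K>14L$. As $L>3\log2$, this gives in turn
\begin{equation}\label{eq:large}
K\ge30,\qquad L\ge12,\qquad m:=K-1\ge13L .
\end{equation}

We first reduce to bounded tours. Let $P_j=\Prob(T>j)$. Given the path, draw independent variables $U_k$, with $U_k$ uniform on $(P_{W_k},P_{W_k-1})$. Let $\tau$ be the index of the smallest of $U_1,\dots,U_K$, and put $p=U_\tau$. Let $\G$ be the $\sigma$-field generated by $\tau$, $p$ and tour $\tau$. Write $\E_p$ for expectation under the law of a fresh tour $(W,N)$ conditioned on its mark $U$ exceeding $p$, and set
\[
\mu_p=\E_pW,\qquad\pi_p(C)=\E_pN(C)/\mu_p .
\]

\begin{lemma}\label{lem:longest}
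We have $W_\tau=M$. Given $\G$, the other $m$ tours are iid with the law defining $\E_p$, under which $W\le M$. Moreover, with probability at least $1-\eta$,
\begin{equation}\label{eq:bias}
\sup_C|\pi_p(C)-\pi(C)|\le\frac H{K\mu_p}.
\end{equation}
\end{lemma}

This is the only step that uses $h$. We now condition on $\G$, so that $M$ and $\pi_p$ are fixed, and compare $\pi_p$ with the empirical measure $\hat\pi=\frac1n\sum_kN_k$.

\begin{lemma}\label{lem:grid}
There is a family $\C_0$ of $d\le2K-2$ sets, each of the form $\{\theta\le x\}$ or $\{\theta<x\}$ and determined by $p$, such that
\[
\sup_x|\hat F(x)-\pi_p(\theta\le x)|\le\max_{C\in\C_0}|\hat\pi(C)-\pi_p(C)|+\frac1K .
\]
\end{lemma}

Define vectors in $\R^d$, indexed by $C\in\C_0$, by
\[
Z_k(C)=N_k(C)-W_k\pi_p(C),\qquad R_k(C)=N_k(C)-W_k\hat\pi(C).
\]
Writing $\|\cdot\|$ for the maximum norm, we have $\|Z_k\|,\|R_k\|\le W_k$. Let $Z$ have the conditional law of $Z_k$ for $k\ne\tau$, and let $R$ be drawn uniformly from $R_1,\dots,R_K$. Both laws are centered, the second because $\sum_kR_k=0$. For two such laws, put
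\[
\Delta_j=\max_g|\E g(Z)-\E g(R)|\quad(j=2,3),\qquad\Delta_4=\E\|Z\|^4+\E\|R\|^4,
\]
where $g$ ranges over all products of $j$ coordinates, repetitions allowed. Finally, let
\[
\Lambda=\max\{2M,(A_4/L)^{1/4}\},\qquad u=\sqrt{2LA_2}+\tfrac52ML .
\]
The term \eqref{eq:term2} equals $7\Lambda L/n$.

\begin{lemma}\label{lem:moments}
Given $\G$, there is an event $\Omega$ of probability at least $1-3\e/8$ on which $K\mu_p\ge n-u$ and
\[
m\Delta_2\le6\Lambda^2L,\qquad m\Delta_3\le4\Lambda^3L,\qquad m\Delta_4\le3\Lambda^4L .
\]
\end{lemma}

The next lemma converts closeness of moments into a comparison of quantiles. It places no condition on the covariance matrices.

\begin{lemma}\label{lem:compare}
Let $Z,R$ be any centered random vectors in $\R^d$ with $\|Z\|,\|R\|\le b$. Let $S$ and $S^*$ be sums of $m$ iid copies of $Z$ and of $R$, respectively. Suppose that
\[
\kappa:=e^b\left(\tfrac32\Delta_2+\tfrac{13}6\Delta_3+e^b\Delta_4\right)<1,
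\]
and put $c=-\log(1-\kappa)$. Then, for all $t\in\R$ and $r>0$,
\[
\Prob(\|S\|>t+mc+r)\le\Prob(\|S^*\|>t)+2\sqrt{2d}\,e^{-r/2}.
\]
\end{lemma}

Fix a sample in $\Omega$, and apply Lemma \ref{lem:compare} to the laws of $Z/(4\Lambda)$ and $R/(4\Lambda)$, with $b=1/8$ and $r=2L/3$. The lemma compares two fixed laws, so it does not matter that $\Lambda$ depends on the sample. By Lemma \ref{lem:moments},
\[
m\kappa\le e^{1/8}\left(\frac32\cdot\frac6{16}+\frac{13}6\cdot\frac4{64}+e^{1/8}\frac3{256}\right)L\le0.81L .
\]
By \eqref{eq:large}, $\kappa\le0.81/13$, and so $mc\le m\kappa/(1-\kappa)\le0.87L$. Hence
\begin{equation}\label{eq:smooth}
4\Lambda(mc+r)\le6.2\Lambda L,\qquad2\sqrt{2d}\,e^{-L/3}\le\frac{2\e}{\sqrt K}\le\frac\e2 .
\end{equation}
The sum $\sum_{i\le m}R_{I_i}$ has norm at most $Y+M$, because it omits one resampled tour and the sets $\{\theta<x\}$ correspond to left limits. Thus its norm exceeds $Q(\alpha)+M$ with $\Prob^*$-probability at most $\alpha$.

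Let $S=\sum_{k\ne\tau}Z_k$, and let $t_*$ be the smallest number with $\Prob(\|S\|>t_*\mid\G)\le\alpha+\e/2$. We have just shown that
\[
t_*\le Q(\alpha)+M+6.2\Lambda L\qquad\text{on }\Omega .
\]
With conditional probability at least $1-\alpha-\e$, both $\Omega$ and $\{\|S\|\le t_*\}$ occur. Since $n(\hat\pi-\pi_p)=S+Z_\tau$ on $\C_0$, we then have
\begin{equation}\label{eq:ongrid}
n\max_{C\in\C_0}|\hat\pi(C)-\pi_p(C)|\le Q(\alpha)+2M+6.2\Lambda L .
\end{equation}
Lemma \ref{lem:grid} adds $n/K\le M$, and $3M\le\Lambda L/8$. Therefore $\sup_x|\hat F(x)-\pi_p(\theta\le x)|$ is at most the sum of \eqref{eq:term1} and \eqref{eq:term2}.

It remains to bound the right side of \eqref{eq:bias} on $\Omega$, in the nontrivial case $n>14ML$. Put $y=\sqrt{ML/n}<14^{-1/2}$. From $A_2\le Mn$ we get $u/n\le\sqrt2\,y+\frac52y^2\le2.1y$, and so
\[
\frac H{K\mu_p}\le\frac H{n(1-2.1y)}\le(1+5y)\frac Hn .
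\]
Averaging over $\G$ and taking a union bound with \eqref{eq:bias} proves the theorem. \qed

\section{Proofs of lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:closed}]
Given the path, $Y$ is the supremum of the absolute value of a sum of iid centered processes bounded by $M$, and the largest variance of that sum is $n\hat\sigma^2$. Bousquet's inequality \cite{B02} states that
\[
\Prob^*\Big(Y>\E^*Y+\sqrt{2(n\hat\sigma^2+2M\,\E^*Y)\ell}+M\ell/3\Big)\le e^{-\ell}.
\]
It therefore suffices to prove $\E^*Y\le4\sqrt{A_2}$.

Let $s_i$ be independent random signs, and let $\xi_i$ be the value of $\theta$ at an independently and uniformly chosen time of tour $I_i$. Symmetrization and Jensen's inequality give
\[
\E^*Y\le2\,\E^*\sup_x\Big|\sum_is_iW_{I_i}\big(\1\{\xi_i\le x\}-\hat F(x)\big)\Big| .
\]
The inner sum is a convex combination of $\sum_{\xi_i\le x}s_iW_{I_i}$ and $-\sum_{\xi_i>x}s_iW_{I_i}$. Given the $I_i$ and $\xi_i$, these are partial sums of independent symmetric variables, taken in increasing and decreasing order of $\xi_i$. By L\'evy's inequality, the maximum absolute value of each has second moment at most $2\sum_iW_{I_i}^2$, whose mean is $2A_2$. So the supremum has second moment at most $4A_2$.
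\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:longest}]
The intervals $(P_w,P_{w-1})$ partition $(0,1)$ up to a null set and have lengths $\Prob(T=w)$. So the marked tours are iid, each $U_k$ is uniform on $(0,1)$, and
\[
W_k=\#\{j\ge0:P_j>U_k\}.
\]
Thus length is a nonincreasing function of the mark. It follows that $W_\tau=M$, that $W\le M$ whenever $U>p$, and that $\mu_p\le\E T$. Given the $i$-th marked tour, the event $\{\tau=i\}$ is the intersection of the independent events $\{U_k>U_i\}$, $k\ne i$. This gives the asserted conditional law.

Split the cycle formula according to whether $U>p$. This writes $\pi=(1-\rho)\pi_p+\rho\pi'$ for some probability measure $\pi'$, where, with $p$ held fixed,
\[
\rho=\frac{\E[W\1\{U\le p\}]}{\E T}=\frac1{\E T}\sum_{j\ge0}\min\{p,P_j\}.
\]
Finally, $\Prob(p>s)\le e^{-Ks}$, so $Kp\le\log(1/\eta)$ with probability at least $1-\eta$. On that event $\rho\le H/(K\mu_p)$.
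\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:grid}]
For $1\le i<K$, let $x_i=\min\{x:\pi_p(\theta\le x)\ge i/K\}$, and let $\C_0$ consist of the sets $\{\theta\le x_i\}$ and $\{\theta<x_i\}$. Put $x_0=-\infty$ and $x_K=\infty$. If $x_i\le x<x_{i+1}$, then
\[
\{\theta\le x_i\}\subseteq\{\theta\le x\}\subseteq\{\theta<x_{i+1}\},
\]
and the $\pi_p$-measures of the outer sets differ by at most $1/K$. Each outer set belongs to $\C_0\cup\{\emptyset,\X\}$. The claim follows by monotonicity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
Write $\sum'$ for a sum over $k\ne\tau$, and put $a_j=m\E_pW^j$. If $g$ is a function of a tour with $|g|\le W^j$, Bernstein's inequality \cite[Theorem 2.10]{BLM13} gives, with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:bern}
\Big|{\sum}'g_k-m\E_pg\Big|\le\sqrt{2La_{2j}}+M^jL/3 .
\end{equation}
The Chernoff bound based on $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives, with probability at least $1-e^{-L}$,
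\begin{equation}\label{eq:lowertail}
a_j\le{\sum}'W_k^j+\sqrt{2La_{2j}}\le A_j+\sqrt{2LM^ja_j}.
\end{equation}
Let $\Omega$ be the event that \eqref{eq:bern} holds for $g=W$ and for all products of one, two or three coordinates of $Z$, and that \eqref{eq:lowertail} holds for $j=2,4$. Its complement has probability at most
\begin{equation}\label{eq:count}
\left(2\binom{d+3}3+2\right)e^{-L}\le3K^3e^{-L}\le\frac{3\e}8 .
\end{equation}

Work on $\Omega$. From \eqref{eq:lowertail} with $j=2$ we get $\sqrt{a_2}\le\sqrt{A_2}+M\sqrt{2L}$. Since $L\ge12$, it follows that $\sqrt{2La_2}+ML/3+M\le u$. Now use \eqref{eq:bern} with $j=1$, adding $M$ for tour $\tau$. This yields
\[
n\le m\mu_p+u,\qquad n\max_{C\in\C_0}|\hat\pi(C)-\pi_p(C)|\le u .
\]
The first inequality gives $K\mu_p\ge n-u$, and the second gives $\|R_k-Z_k\|\le W_ku/n$.

H\"older's inequality says that $A_2^3\le n^2A_4$. We also have $A_2\le Mn$, $A_4\le\Lambda^4L$ and $M\le\Lambda/2$. Therefore
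\[
A_2u/n\le\sqrt{2LA_4}+\tfrac52M^2L\le2.04\Lambda^2L .
\]
Next, write $a_4=s^2\Lambda^4L$ with $s\ge0$. By \eqref{eq:lowertail} with $j=4$, $s^2\le1+\sqrt2\,s/4$, so $s\le1.2$. Thus $\sqrt{2La_4}\le1.7\Lambda^2L$ and $m\Delta_4\le a_4+A_4\le3\Lambda^4L$.

Finally, let $g$ be a product of $j\in\{2,3\}$ coordinates. We have the three estimates
\begin{align*}
\Big|m\E g(Z)-{\sum}'g(Z_k)\Big|&\le M^{j-2}\big(\sqrt{2La_4}+M^2L/3\big),\\
{\sum}'|g(Z_k)-g(R_k)|&\le j\,{\sum}'W_k^j\,u/n\le jM^{j-2}A_2u/n,\\
\Big|{\sum}'g(R_k)-m\E g(R)\Big|&=|\E g(R)-g(R_\tau)|\le2M^j .
\end{align*}
Adding them gives
\[
m\Delta_j\le M^{j-2}\Lambda^2L\left(1.7+\tfrac1{12}+2.04j+\tfrac1{24}\right).
\]
The bracket is below $6$ for $j=2$ and below $8$ for $j=3$. Since $M\le\Lambda/2$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
Replace $Z$ by $(Z,-Z)$ and $R$ by $(R,-R)$. This leaves each $\Delta_j$ unchanged, and it turns the norms of the sums into maxima of $2d$ coordinates. For $s\in\R^{2d}$, define
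\[
f(s)=\frac{\sum_ie^{s_i}}{1+\sum_ie^{s_i}},\qquad\phi(s)=f(s)(1-f(s)).
\]
Let $\1$ be the all-ones vector. Differentiation shows that
\begin{equation}\label{eq:phi}
\frac{d}{dt}f(s+t\1)=\phi(s+t\1),\qquad|\log\phi(s+z)-\log\phi(s)|\le\|z\| .
\end{equation}
For the second assertion, note that $\log\phi$ is a $1$-Lipschitz function of $\log\sum_ie^{s_i}$.

We claim that $\phi$ also controls the higher derivatives of $f$. Fix $s$ and put $w_i=e^{s_i}/(1+\sum_le^{s_l})$, so that $\sum_iw_i=f(s)\le1$. Then
\[
1-f(s+tz)=\frac{1-f(s)}{1+\sum_iw_i(e^{tz_i}-1)} .
\]
Let $y_j=\sum_iw_iz_i^j$. The second, third and fourth derivatives of $t\mapsto f(s+tz)$ at $0$ are $-(1-f(s))$ times
\[
2y_1^2-y_2,\qquad-6y_1^3+6y_1y_2-y_3,\qquad24y_1^4-36y_1^2y_2+6y_2^2+8y_1y_3-y_4 .
\]
As polynomials in $z$, the second and third derivatives thus have coefficients whose absolute values sum to at most $3\phi(s)$ and $13\phi(s)$. For the fourth, we have $y_1^2\le y_2$, and $|24x^2-36x+6|\le7.5$ on $[0,1]$. Its absolute value is therefore at most $(7.5+8+1)\phi(s)\|z\|^4\le24\phi(s)\|z\|^4$.

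Expand $f$ to third order about $s$. The linear terms have mean zero, and \eqref{eq:phi} controls $\phi$ at the intermediate point in the remainder. We obtain
\[
\E f(s+Z)-\E f(s+R)\le\phi(s)\left(\tfrac32\Delta_2+\tfrac{13}6\Delta_3+e^b\Delta_4\right)=e^{-b}\kappa\,\phi(s).
\]
On the other hand, \eqref{eq:phi} gives
\[
f(s+Z)-f(s+Z-c\1)=\int_0^c\phi(s+Z-t\1)\,dt\ge\phi(s)\int_0^ce^{-b-t}\,dt=e^{-b}\kappa\,\phi(s).
\]
Hence $\E f(s+Z-c\1)\le\E f(s+R)$ for every $s$. Replacing the summands one at a time, we conclude that
\begin{equation}\label{eq:lindeberg}
\E f(s+S-mc\1)\le\E f(s+S^*)\qquad\text{for every }s .
\end{equation}

Now take $s=-(t+r/2+\frac12\log(2d))\1$, and put $\beta=\sqrt{2d}\,e^{-r/2}$. If $\max_iS_i>t+mc+r$, then $f(s+S-mc\1)\ge1-\beta$. If $\max_iS_i^*\le t$, then $f(s+S^*)\le\beta$. Since $0\le f\le1$, the lemma follows from \eqref{eq:lindeberg}.
\end{proof}

\section{Proofs of propositions}\label{sec:props}

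\begin{proof}[Proof of Proposition \ref{prop:exact}]
For $C\subseteq C'$ we have $\E(N_1(C')-N_1(C))^2\le\E[T\,N_1(C'\setminus C)]$. The right side is a measure of total mass $\E T^2$, evaluated at $C'\setminus C$. Cutting at the quantiles of $\theta$ under this measure, as in Lemma \ref{lem:grid}, covers the tour functions $\{N(x):x\in\R\}$ by $O(s^{-2})$ brackets of $L^2$ size $s$. So this class, with the function $W$ added, is Donsker \cite[Theorem 19.5]{V98}. By the Gin\'e--Zinn theorem \cite[Theorem 23.7]{V98}, the bootstrap empirical process of a Donsker class with finite envelope has the same limit, conditionally in probability. Now
\begin{align*}
n(\hat F-F)&=\sum_k(N_k-\E N_1)-F\sum_k(W_k-\E T),\\
\sum_iR_{I_i}&=\sum_i(N_{I_i}-N_i)-\hat F\sum_i(W_{I_i}-W_i),
\end{align*}
and $n/K\to\E T$. Thus $\sqrt n\sup|\hat F-F|$ converges in law to $\sup|G|$, and so does $Y/\sqrt n$, conditionally in probability. The CDF of $\sup|G|$ is continuous, and strictly increasing on $(0,\infty)$ \cite{GMR07}. Since $\alpha\to\delta$, we get $Q(\alpha)/\sqrt n\to q_\delta$ in probability.

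Given $c>0$, choose $j_0\ge1$ with $h(j)\le c/j^2$ for $j\ge j_0$. With $\lambda=\log(1/\eta)$, an integral comparison gives $H\le\lambda j_0+2\sqrt{c\lambda K}$. So $H=o(\sqrt K)$ for fixed $\eta$, and hence also when $\eta_K\to0$ slowly enough. We may require $\eta_K\ge1/K$ for large $K$, so that $L=O(\log K)$.

The moment assumption gives $K\,\Prob(T>c\sqrt K/\log^{3/2}K)\to0$ for each $c>0$. Therefore $M^2L^3=o_{\Prob}(K)$, and $A_4L^3\le M^2L^3A_2=o_{\Prob}(K^2)$. Both \eqref{eq:term2} and \eqref{eq:term3} are thus $o_{\Prob}(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $P$ be the law of the list of $\theta$-values in one tour. Every law on nonempty finite lists whose length satisfies \eqref{eq:tail} comes from an admissible chain: let the state be the part of the list not yet visited, and let $\theta$ be its first entry. So we are free to perturb $P$ subject to \eqref{eq:tail}. Write $\mu=\E T$.

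(a) Suppose that $\Prob(\sqrt n\,r_K\le c)\to1$. Choose $c'\in(c,q_\delta)$ and points $x_1,\dots,x_l$ with $\Prob(\max_i|G(x_i)|>c')>\delta$. Let $\zeta$ be a vector whose entries form an orthonormal basis, in $L^2(P)$, of the span of the centered variables $N(x_i)-WF(x_i)$. Let $P^{(a)}$ have density with respect to $P$ proportional to $1+\frac14\tanh(4\langle a,\zeta\rangle)$. The normalized density is at most $5/3$, so \eqref{eq:tail} holds for every $a$.

By dominated convergence, this family is differentiable in quadratic mean at $a=0$, with score $\zeta$ and identity information matrix. Its stationary CDF $F_a$ satisfies
\[
\nabla_aF_a(x_i)\big|_{a=0}=\E\big[(N(x_i)-WF(x_i))\zeta\big]/\mu .
\]
The Gram matrix of these gradients is the covariance matrix of $(G(x_i)/\sqrt\mu)_i$. The local asymptotic minimax theorem \cite[Theorem 8.11]{V98}, for the loss $\1\{\sqrt\mu\|z\|>c'\}$, states that
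\[
\sup_{\mathcal I}\liminf_{K\to\infty}\max_{a\in\mathcal I}P^{(a/\sqrt K)}\Big(\sqrt{K\mu}\max_i|\tilde F_K(x_i)-F_{a/\sqrt K}(x_i)|>c'\Big)\ge\Prob\big(\max_i|G(x_i)|>c'\big),
\]
where $\mathcal I$ ranges over finite sets. By contiguity, $\sqrt{K\mu}\,r_K\le c'$ with probability tending to $1$ under each of these local alternatives. Honesty then bounds the left side by $\delta$, a contradiction.

(b) Let $p=1-\eta^{1/K}$. For $y\in\R$, let $P_y'$ be the law of a list whose entries all equal $y$ and whose length exceeds $j$ with probability $\min\{1,h(j)/(2p)\}$. The list is nonempty because $h(0)\ge2$. The mixture $(1-p)P+pP_y'$ satisfies \eqref{eq:tail}. Its stationary CDF is
\[
F_y(x)=(1-\rho)F(x)+\rho\1\{y\le x\},\qquad\rho=\frac{H_-}{(1-p)K\mu+H_-}\ge\rho_- .
\]
Under $K$ draws from the mixture, every event has at least $(1-p)^K=\eta$ times its probability under $K$ draws from $P$. So, under $P$, an honest band fails to contain $F_y$ with probability at most $\delta/\eta$.

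If all observed values are below $y$, then at the largest of them $\hat F=1$ and $F_y\le1-\rho$. A band $\hat F\pm r$ containing $F_y$ must then have $r\ge\rho$. Letting $y\to\infty$ proves the first claim. The second follows from $F_{-1}(0)-F_1(0)=\rho$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:vc}]
We follow Section \ref{sec:proof}, including \eqref{eq:large} and the conditioning on $\G$, and replace Lemma \ref{lem:grid}. Put $D=(30K)^v$. By Haussler's bound \cite{H95}, there is $\C_0\subseteq\C$ of size at most $e(v+1)(2eK)^v\le D$ such that each $C\in\C$ has $\pi_p(C\triangle C')\le1/K$ for some $C'\in\C_0$. With the new $L$, the probability in \eqref{eq:count} is at most $D^3e^{-L}\le\e/8$, and the error probability in \eqref{eq:smooth} is still at most $\e/2$. So $\Omega$ and \eqref{eq:ongrid} hold with conditional probability at least $1-\alpha-5\e/8$.

Let $\mathcal D$ consist of the sets $C\triangle C'$, with $C\in\C$ and $C'\in\C_0$, that have $\pi_p$-measure at most $1/K$. We claim that
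\begin{equation}\label{eq:resid}
\Prob\Big(\sup_{E\in\mathcal D}\sum_{k\ne\tau}N_k(E)>3ML\ \Big|\ \G\Big)\le\frac\e4 .
\end{equation}
Outside this event, passing from $\C_0$ to $\C$ adds at most $3ML+M+n/K$ to \eqref{eq:ongrid}. The total is at most $Q(\alpha)+6.2\Lambda L+3ML+4M\le Q(\alpha)+8\Lambda L$, and the proof ends as before.

To prove \eqref{eq:resid}, choose for each $k\ne\tau$ an independent uniform position in $\{1,\dots,M\}$. Let $\xi_k$ be the state of tour $k$ at that position, or a dummy point if the tour is too short. The $\xi_k$ are iid, and $\Prob(\xi_k\in E)\le1/K$ for $E\in\mathcal D$. Let $\nu(E)$ count the $\xi_k$ in $E$, and let $\nu'(E)$ be the count for an independent copy $(\xi_k')$ of this sample.

Suppose the tours satisfy $\sum_{k\ne\tau}N_k(E)>3ML$. Given the tours, $\nu(E)$ has mean above $3L\ge36$ and variance at most its mean. By Chebyshev's inequality, $\nu(E)\ge2L$ with probability at least $3/4$. By Markov's inequality, $\nu'(E)\le1$ with probability at least $1/2$. So the left side of \eqref{eq:resid} is at most $8/3$ times the probability that some $E\in\mathcal D$ has $\nu(E)\ge2L$ and $\nu'(E)\le1$.

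Now swap each pair $(\xi_k,\xi_k')$ independently with probability $1/2$, which preserves the joint law. By Sauer's lemma, $\mathcal D$ has at most $D(2K)^v\le D^2$ traces on the $2m$ points. Fix a trace, and let $l$ be the number of pairs with exactly one member in it. The event requires $l\ge2L-1\ge23$, and it then has probability at most $(l+1)2^{-l}\le e^{-(l+1)/2}\le e^{-L}$. Since $\frac83D^2e^{-L}\le\e/4$, we obtain \eqref{eq:resid}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:time}]
Coverage follows from a union bound, because $\sum_{i\ge2}1/(i\log^2i)<3$. Next, $K_{j+1}/K_j\to1$, so the last checkpoint $n=T_{K_j}\le t$ satisfies $n/t\to1$ almost surely. At that checkpoint $\log(1/\alpha)\sim\log j\sim\log\log t$.

The functions $N_k(x)$, $W_kN_k(x)$ and $N_k(x)^2$ are monotone in $x$ and have integrable envelopes. By the usual Glivenko--Cantelli argument their averages converge uniformly, and hence $\hat\sigma\to\sigma$ almost surely. Also $M=O(\log n)$ and $A_2,A_4=O(n)$ almost surely. Lemma \ref{lem:closed} now bounds \eqref{eq:term1} by $(\sigma+o(1))\sqrt{2\log\log(t)/t}$. The term \eqref{eq:term2} is $o(t^{-1/2})$, and so is \eqref{eq:term3}, by \eqref{eq:Hexp}.
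\end{proof}

\end{document}
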